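# CONCERNING A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD UNDER VERTGEIM-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's semilocal theorem for Newton's method in a Banach space. The Fréchet derivative satisfies a Hölder and a center-Hölder condition on a ball. The associated majorizing sequence is assumed to have positive denominators and a limit smaller than the radius of that ball. A single induction yields a residual estimate, and this estimate gives convergence, the error bounds and both uniqueness assertions of the theorem. The argument also covers the critical case, in which the derivative at the solution may be singular and the original uniqueness argument does not apply.

*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Newton's method, Banach space, center-Hölder condition, majorizing sequence, uniqueness.

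## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F\colon D\to Y$ be Fréchet-differentiable. We seek a solution of

$$F(x)=0 \tag{1.1}$$

as the limit of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad (n\ge 0),\quad (x_0\in D). \tag{1.2}$$

For Lipschitz continuous $F'$, the basic semilocal result is the Newton–Kantorovich theorem [7]. Short or simplified proofs of it can be found in [2], [3], [5], [8], [9]. The Hölder case goes back to Vertgeim [11]. Argyros [1, Theorem 8] combined a Hölder condition with a center-Hölder condition. He replaced the usual bound on the initial data by a requirement on a scalar majorizing sequence. That theorem is the subject of this note.

Its convergence part follows from the classical majorant induction [7], [9]. We keep that induction, reduced to one inequality, and claim no novelty for it.

The main simplification concerns uniqueness, for which two arguments are customary. The first, used in [1], inverts the average of $F'$ between two solutions. It is short, but the average may be singular. The second, found for example in [5, Section 4], runs a further induction that compares an arbitrary solution with the iterates through a majorant function. It handles the singular case of the Newton–Kantorovich theorem, but it needs a scalar inequality that can fail under the hypotheses of [1].

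We need neither argument. The residual bound from the convergence proof already places every solution in the uniqueness region within a fixed multiple of one majorizing step of $x_n$. Since these steps tend to zero, there is only one such solution.

Bounding the error by the residual or by the Newton step is a familiar device in a posteriori estimates [6], [10], [12], and we borrow it from there. We do not know of an earlier use of it to prove uniqueness in the critical case of this theorem.

## 2. Semilocal convergence analysis for method (1.2)

Write $U(x_0,r)$ and $\overline U(x_0,r)$ for the open and closed balls with center $x_0$ and radius $r$. Fix $R>0$, $\ell_0,\ell,\eta\ge0$ and $\lambda_0,\lambda\in[0,1]$, and put

$$\omega(t)=\ell_0t^{\lambda_0}\quad (t\ge 0),$$

with the convention $0^0=1$. Suppose that $U(x_0,R)\subseteq D$, that $F'(x_0)^{-1}\in L(Y,X)$, and that for all $x,y\in U(x_0,R)$

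$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\omega(\|x-x_0\|), \tag{2.1}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|^{\lambda}, \tag{2.2}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{2.3}$$

The majorizing sequence of [1] is

$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell\,(t_{n+1}-t_n)^{1+\lambda}}{(1+\lambda)\,[1-\omega(t_{n+1})]}\quad(n\ge0), \tag{2.4}$$

and the convergence condition is

$$\omega(t_n)<1\quad(n\ge0). \tag{2.5}$$

Under (2.5) the sequence $\{t_n\}$ is nondecreasing, and we denote its limit by $t^*\in[0,\infty]$.

We use two textbook facts.

**Banach lemma** [7]. If $A\in L(X,X)$ and $\|A-I\|\le q<1$, then $A$ is invertible and $\|A^{-1}\|\le(1-q)^{-1}$.

**Mean value inequality** [4, (8.5.1)]. Let $x,y\in U(x_0,R)$ and $A\in L(X,Y)$. If $g$ is continuous and $\|F'(x+\theta(y-x))-A\|\le g(\theta)$ for $\theta\in[0,1]$, then

$$\|F(y)-F(x)-A(y-x)\|\le\|y-x\|\int_0^1g(\theta)\,d\theta. \tag{2.6}$$

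The theorem in [1] also allows a summability hypothesis in place of (2.5). We dispose of this alternative first.

**Lemma 1.** *Let $\rho>0$ satisfy $\omega(\rho)<1$, and define*

$$c=\frac{\ell}{(1+\lambda)[1-\omega(\rho)]},\qquad \delta_0=\eta,\qquad \delta_{n+1}=c\,\delta_n^{1+\lambda}.$$

*If $\sum_{n\ge0}\delta_n\le\rho$, then (2.5) holds, $t_{n+1}-t_n\le\delta_n$ for all $n\ge0$, and $t^*\le\rho$.*

*Proof.* Suppose $0\le t_{k+1}-t_k\le\delta_k$ for all $k\le n$, as is true for $n=0$. Then $t_{n+1}\le\rho$, so $\omega(t_{n+1})\le\omega(\rho)<1$. Now (2.4) gives $0\le t_{n+2}-t_{n+1}\le c\,\delta_n^{1+\lambda}=\delta_{n+1}$. □

**Remark 2.** The hypotheses of [1, Lemma 7] are a special case. They concern positive parameters and provide $\gamma_0\ge1$ such that

$$\ell_0\gamma_0\eta^{\lambda_0}\le1-\frac{\ell\eta^\lambda}{1+\lambda},\qquad \sum_{n\ge0}p^{-1}(p\eta)^{(1+\lambda)^n}\le\gamma_0^{1/\lambda_0}\eta,$$

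where $p^\lambda=\ell/[(1+\lambda)(1-\ell_0\gamma_0\eta^{\lambda_0})]$. Take $\rho=\gamma_0^{1/\lambda_0}\eta$. Then $\omega(\rho)<1$ and $c=p^\lambda$, and the terms of this series are the numbers $\delta_n$.

We now state and prove the main theorem.

**Theorem 3** (Argyros [1, Theorem 8]). *Assume (2.1)–(2.3), and either (2.5) or the hypotheses of Lemma 1. Assume also that $t^*<R$.*

*Then the iterates (1.2) are well defined, lie in $\overline U(x_0,t^*)$, and converge to a solution $x^*$ of (1.1). This is the only solution in $\overline U(x_0,t^*)$. For all $n\ge0$,*

$$\|x_{n+2}-x_{n+1}\|\le\frac{\ell\,\|x_{n+1}-x_n\|^{1+\lambda}}{(1+\lambda)\,[1-\omega(\|x_{n+1}-x_0\|)]}\le t_{n+2}-t_{n+1} \tag{2.7}$$

*and*

$$\|x_n-x^*\|\le t^*-t_n. \tag{2.8}$$

*If in addition $t^*<R_0\le R$ and*

$$\int_0^1\omega\big((1-\theta)t^*+\theta R_0\big)\,d\theta\le1, \tag{2.9}$$

*then $x^*$ is the only solution in $U(x_0,R_0)$.*

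*Proof.* By Lemma 1, (2.5) holds under either hypothesis. Replacing $F$ by $F'(x_0)^{-1}F$ and translating, we may assume that $F'(x_0)=I$ and $x_0=0$.

*Convergence.* Suppose $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ for all $k\le n$. For $n=0$ this is (2.3). Then $\|x_k\|\le t_k<R$ for $k\le n+1$. Apply (2.6) between $x_n$ and $x_{n+1}$, with $A=F'(x_n)$ and $g(\theta)=\ell\theta^\lambda\|x_{n+1}-x_n\|^\lambda$. By (1.2) and (2.4),

$$\|F(x_{n+1})\|\le\frac{\ell}{1+\lambda}\|x_{n+1}-x_n\|^{1+\lambda}\le[1-\omega(t_{n+1})]\,(t_{n+2}-t_{n+1}). \tag{2.10}$$

Also $\|F'(x_{n+1})-I\|\le\omega(\|x_{n+1}\|)\le\omega(t_{n+1})<1$. By the Banach lemma, $x_{n+2}$ is defined and

$$\|x_{n+2}-x_{n+1}\|\le\frac{\|F(x_{n+1})\|}{1-\omega(\|x_{n+1}\|)}.$$

Together with (2.10), this gives (2.7) and closes the induction. Summing the steps shows that $\{x_n\}$ converges to a point $x^*$ satisfying (2.8). Letting $n\to\infty$ in (2.10) gives $F(x^*)=0$.

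*Uniqueness.* Let $y\in U(0,R)$ be a solution and let $n\ge1$. Put $r=\|y\|$ and

$$m_n=1-\int_0^1\omega\big((1-\theta)t_n+\theta r\big)\,d\theta .$$

By (2.1), and (2.6) with $A=I$, we have $\|F(x_n)+(y-x_n)\|\le(1-m_n)\|y-x_n\|$. Hence (2.10) gives

$$m_n\|y-x_n\|\le\|F(x_n)\|\le[1-\omega(t_n)]\,(t_{n+1}-t_n). \tag{2.11}$$

It therefore suffices to find $\kappa>0$, independent of $n$, such that $m_n\ge\kappa[1-\omega(t_n)]$. Indeed, we then have

$$\kappa\|y-x_n\|\le t_{n+1}-t_n\to0, \tag{2.12}$$

so that $y=x^*$.

If $\omega$ is constant, take $\kappa=1$. Otherwise $\ell_0,\lambda_0>0$, and $\omega(t)=(t/\sigma)^{\lambda_0}$ with $\sigma=\ell_0^{-1/\lambda_0}$. By (2.5), $t^*\le\sigma$. The following two cases thus cover the two assertions.

(a) Let $r\le\sigma$, and put $u=t_n/\sigma\in[0,1)$. Bernoulli's inequality gives

$$\omega\big((1-\theta)t_n+\theta r\big)\le[1-(1-\theta)(1-u)]^{\lambda_0}\le1-\lambda_0(1-\theta)(1-u).$$

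Integrating, $m_n\ge\lambda_0(1-u)/2$. Since $u\le u^{\lambda_0}=\omega(t_n)$, we may take $\kappa=\lambda_0/2$.

(b) Let $r<R_0$, with $R_0$ as in (2.9). Take $\kappa=1-\int_0^1\omega((1-\theta)t^*+\theta r)\,d\theta$. This is positive by (2.9), because $\omega$ is strictly increasing, and $m_n\ge\kappa\ge\kappa[1-\omega(t_n)]$. □

**Remark 4.** (a) Theorem 3 contains the whole of [1, Theorem 8]. Our assumption $t^*<R$ is the inclusion $\overline U(x_0,t^*)\subseteq U(x_0,R)$ required there, apart from the trivial case $X=\{0\}$. In [1] the integral condition is printed with $R$ in place of $R_0\le R$; that version follows from the case $R_0=R$ above. The standing restrictions $R\le1$, $\ell_0\le\ell$ and $\lambda\le\lambda_0$ of [1] were not used.

(b) When $\ell_0,\lambda_0>0$, case (a) of the proof gives slightly more. The point $x^*$ is the only solution in $U(x_0,R)\cap\overline U(x_0,\ell_0^{-1/\lambda_0})$, and

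$$\|x_n-x^*\|\le\frac{2}{\lambda_0}\,(t_{n+1}-t_n)\quad(n\ge1). \tag{2.13}$$

Estimates of this type, with the factor $2$, are classical in the Lipschitz case [6], [12].

**Remark 5.** Compared with [1], the proof dispenses with the induction on nested balls and with the averaged operator. Compared with [5], which treats the Lipschitz case with a single constant, it dispenses with the majorant function and its analysis, with the invariant sets, and with the second induction. Both uniqueness assertions come from the one estimate (2.11).

We end with two examples of the critical case $\omega(t^*)=1$. They show why the two customary uniqueness arguments do not prove Theorem 3 as they stand.

**Example 6.** (a) Let $X=Y=\mathbf R$, $F(x)=(x-\frac12)^2$, $x_0=0$ and $R=1$. The hypotheses hold with $\lambda_0=\lambda=1$, $\ell_0=\ell=2$ and $\eta=\frac14$, and

$$x_n=t_n=\tfrac12(1-2^{-n}),\qquad x^*=t^*=\tfrac12 .$$

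For a solution $y^*\in\overline U(x_0,t^*)$, the proof in [1] sets $L=\int_0^1F'(y^*+\theta(x^*-y^*))\,d\theta$. It infers that $L$ is invertible from the estimate

$$\|F'(x_0)^{-1}(L-F'(x_0))\|\le\frac{\ell_0}{1+\lambda_0}(t^*)^{1+\lambda_0}.$$

Here $y^*=x^*$ and $L=0$, so the left side is $1$ while the right side is $\frac14$. The bound that (2.1) actually provides is $\omega(t^*)$, which is too weak for the Banach lemma in the critical case. Estimate (2.13), on the other hand, holds here with equality.

(b) The second induction, as in [5, Corollary 10], aims to prove $\|y^*-x_n\|\le t^*-t_n$. With the present constants, its inductive step needs

$$\ell\,(t^*-t_n)^{1+\lambda}\le(1+\lambda)\,[1-\omega(t_n)]\,(t^*-t_{n+1}). \tag{2.14}$$

Take $\lambda_0=\lambda=1$, $\ell_0=3$, $\ell=8$ and $\eta=\frac19$. Then (2.4) gives $t_n=\frac13\big(1-(\frac23)^n\big)$, so (2.5) holds and $\omega(t^*)=1$. The two sides of (2.14) are $\frac89(\frac23)^{2n}$ and $\frac49(\frac23)^{2n}$, so the inequality fails for every $n$. Estimate (2.12) still applies, with $\kappa=\frac12$.
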